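# Separating Distributions via Clustering: The Blind Spots of Precision and Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision and recall curves for generative models are often computed by clustering real and generated samples together, comparing the two histograms, and averaging over random runs. We ask how many clusters are needed so that no wrong model obtains a perfect curve. In $\mathbb R^d$ the answer is exactly $d+1$, without any assumption on the distributions. With $k\le d$ clusters there are distributions with disjoint supports for which every run reports perfect precision and recall, and the smallest pair that goes unnoticed has exactly $2^k$ modes. Above the threshold, we determine how weak the signal from randomly seeded clusters can be: with $L$ equally likely modes per cluster, the smallest loss reported for disjoint supports is $L^{-\Theta(\min(d,\log L))}$. Finally, we show that optimizing the clusters makes matters worse. One exact iteration of Lloyd's algorithm raises the required number of clusters to $2^{\Theta(d)}$, and at convergence no number suffices.

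## 1 Introduction

Sajjadi et al. [1] compare a model $Q$ with a target $P$ through a set $\mathrm{PRD}(Q,P)$ of attainable pairs of precision and recall. The first property they establish is that this set contains $(1,1)$ only if $Q=P$.

In applications, the curve is computed from histograms. Real and generated samples are embedded in $\mathbb R^d$, their union is divided into $k=20$ clusters by mini-batch k-means, and the cluster frequencies take the place of $P$ and $Q$. Since the clustering is random, the curves of several runs are averaged.

A single partition cannot see what happens inside a cell. Averaging might repair this, because different runs cut the space in different places. Indeed, two clusters would suffice if their boundary could be any hyperplane. However, the centers come from the data, so the distributions under comparison also decide which partitions are tried. This raises a basic question: *for which $k$ does a perfect averaged curve still imply $Q=P$?*

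**Our contributions:** **(1)** We prove that the implication holds for all distributions on $\mathbb R^d$ if and only if $k\ge d+1$. This covers random seeding, Lloyd's algorithm on a finite sample, and mini-batch k-means. **(2)** We show that $k$ clusters separate all pairs with fewer than $2^k$ modes in any dimension, and that this number is exact. **(3)** For random seeding and equally likely modes, we find the worst-case size of the reported loss up to a constant in the exponent. **(4)** We show that any fixed positive number of exact Lloyd iterations makes the threshold exponential in $d$.

## 2 Background and Related Work

Simon et al. [2] extend precision and recall to general distributions and replace clustering by classification. Djolonga et al. [3] discuss the drawbacks of quantization. Liu et al. [4] bound the quantization error of related divergences by $O(1/k)$, for a partition built from the unknown likelihood ratio. Aiyer et al. [5] study which metrics can be evaluated from finite samples. The failures studied here persist when the mass of every cell is known exactly.

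Histograms over Voronoi cells also underlie the test of Richardson and Weiss [6], MAUVE [7] and isolation kernels [8, 9]. The closest method to our setting is PQMass [10], which draws the centers at random from the samples.

The guarantees we know for such partitions are of two kinds. Either the number of cells tends to infinity, as in the theory of data-dependent histograms [11], or the centers have full support, so that the Cramér–Wold theorem [12] applies. Full support is a strong assumption for generators with a low-dimensional latent space. To our knowledge, it was not known whether any fixed number of data-drawn centers suffices for all distributions.

Our proofs use several existing ideas. Short inclusion–exclusion formulas for polytopes go back to Brianchon and Gram (see [13]), and were developed using Voronoi diagrams by Naiman and Wynn [14] and Edelsbrunner [15]. Lemma 2 is a variant of results on sparse functions by Kahn et al. [16] and Wigderson and Yehudayoff [17]. Guarding a point with one neighbor per cone is an idea of Stone [18], and the relation between size and depth of nearest-neighbor trees is studied by Eppstein et al. [19]. We also use the classical fact that the parity of $k$ random bits is independent of any $k-1$ of them.

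## 3 Blind Spots of Clustered Precision and Recall

Throughout, $P$ and $Q$ are Borel probability distributions on $\mathbb R^d$. We write $M=(P+Q)/2$ for the pooled distribution, $\sigma=P-Q$ for the difference, and $B(x,r)$ for a closed ball. The pair has $N$ *modes* if the support of $M$ consists of $N$ points.

### 3.1 Derivation

Consider a rectangle that is not a square. Let $P$ be uniform on the endpoints of one diagonal, and $Q$ on the endpoints of the other. If any two corners serve as centers, each cell contains two adjacent corners, one from $P$ and one from $Q$. The histograms agree although the supports are disjoint. With three corners as centers, some corner is alone in its cell and the difference appears.

This example extends to a box in $\mathbb R^k$ with rapidly decreasing side lengths. The choice between two centers is then decided by a single coordinate. A cell is defined by at most $k-1$ such choices, so it ignores some coordinate and cannot see the parity of a corner.

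For the converse, note that on the line
$$\mathbf 1_{[a,b]}=\mathbf 1_{[a,\infty)}+\mathbf 1_{(-\infty,b]}-1 .$$
A small cell is thus a signed sum of cells that each need at most two centers. In $\mathbb R^d$ the same holds with $d+1$ centers. If all these coarse cells have equal mass under $P$ and $Q$, then so do arbitrarily fine ones.

### 3.2 Formal definition

For $c\ne y$, let $H(c,y)$ be the set of points closer to $c$ than to $y$, with ties given to the lexicographically smaller of the two. This is an open or closed halfspace. We set $H(c,c)=\mathbb R^d$. A finite set $Y$ of centers partitions the space into the *cells*
$$V(c,Y)=\bigcap_{y\in Y}H(c,y),\qquad c\in Y.$$

**Definition 1.** A *clustering rule* is a measurable map from $n\ge k$ points $X_1,\dots,X_n$ and independent internal randomness $\xi$ to a set of at most $k$ centers, with the following properties.

- **(A)** For some constant $n_0$, every center is an average of at most $n_0$ input points, with repetitions allowed.
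- **(S)** Suppose that $X_1,X_{k+1},\dots,X_n$ lie in a ball $B(x,\eta)$ and $X_2,\dots,X_k$ lie outside $B(x,3\eta)$. Then the centers are $X_2,\dots,X_k$ together with one point of $B(x,\eta)$, which is a function of $X_1,X_{k+1},\dots,X_n$ and $\xi$ only.

The simplest example is *random seeding*, which returns the seeds $X_1,\dots,X_k$. Other examples start from these seeds and run any number of Lloyd iterations on the sample, or a fixed number of mini-batch updates [20]. In both algorithms a center is either a seed or an average of points assigned to it, which gives (A). In the situation of (S), the points in the ball are always assigned to the first center, and every other point is assigned to the center located on it.

We model the pooled sample as i.i.d. draws from $M$. To separate the effect of clustering from sampling noise in the histograms, we use the exact masses of the cells.

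**Definition 2.** The *reported curve* is given, for $\lambda>0$, by
$$\hat\alpha(\lambda)=\mathbb E\sum_{V}\min\big(\lambda P(V),Q(V)\big),\qquad \hat\beta(\lambda)=\hat\alpha(\lambda)/\lambda,$$
where $V$ ranges over the cells of a run. The *reported loss* is
$$\hat\delta=1-\hat\alpha(1)=\tfrac12\,\mathbb E\sum_V|\sigma(V)|.$$
A pair $P\ne Q$ with $\hat\delta=0$ is a *blind spot*.

Since $\hat\alpha(\lambda)\ge(1-\hat\delta)\min(\lambda,1)$, the reported curve is perfect exactly when $\hat\delta=0$. The following theorem determines when blind spots exist. It is proved in Section A.1.

**Theorem 1.** *Every clustering rule with $k$ clusters in $\mathbb R^d$ has the following properties.*

1. *If $k\ge d+1$, it has no blind spot.* (sufficiency)
2. *If $k\le d$, it has a blind spot with $2^k$ modes and disjoint supports. The two histograms agree for every input from the support of $M$ and every $\xi$.* (necessity)
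3. *It has no blind spot with fewer than $2^k$ modes.* (minimality)

In particular, a rule separates all pairs with at most $N$ modes in $\mathbb R^d$ if and only if
$$k>\min(d,\log_2N).\tag{1}$$
For the pair in part 2, the true set is $\mathrm{PRD}(Q,P)=\{(0,0)\}$, so the worst possible curve is reported as the best possible one.

### 3.3 Connection to total variation distance

At $\lambda=1$, the true precision and recall equal $1-\delta$, where $\delta$ is the total variation distance [1]. Clustering can only lower this distance, so $\hat\delta\le\delta$. We now determine how much can be lost once (1) holds. The relevant quantity is the number of modes per cluster.

**Theorem 2.** *Consider random seeding in $\mathbb R^d$. Let $k$ and $N$ satisfy (1), and suppose that $L=N/k\ge2$.*

1. *If $M$ is uniform on $N$ points and $\delta>0$, then*
$$\hat\delta\ \ge\ \Big(\frac{\delta}{4L}\Big)^{36\min(d,\ \log_2(4L/\delta))}.$$
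2. *If $N$ is a power of two, there is such a pair with $\delta=1$ and*
$$\hat\delta\ \le\ L^{-\ell}\,2^{(\ell-1)(\ell-2)/2}\ \le\ L^{-\ell/2},\qquad \ell=\min(d,\lfloor\log_2L\rfloor).$$

The proof is in Section A.2. For disjoint supports, the worst reported loss is therefore $L^{-\Theta(\min(d,\log L))}$. It is polynomial in $1/L$ in fixed dimension and smaller than any such polynomial in high dimension. For example, with $k=20$ and $1024$ modes in $\mathbb R^5$, a model that never produces a valid sample can have reported precision and recall above $1-2\cdot10^{-7}$.

## 4 Application to the Evaluation of Generative Models

### 4.1 Optimizing the clusters

For Lloyd's algorithm on a large sample, the proof of Theorem 1 relies on atypical samples. To see what happens on typical ones, we let the algorithm work with $M$ itself. It starts from $k$ independent seeds drawn from $M$. An *exact Lloyd iteration* replaces each center by the mean of $M$ on its cell and discards the centers whose cells have mass zero. Definition 2 applies without change.

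**Theorem 3.** *Consider $t\ge1$ exact Lloyd iterations in $\mathbb R^d$.*

1. *Let $k\le\max\big(t+1,(t+1)^{d/90}\big)$ and $\varepsilon\in(0,1)$. There is a finitely supported blind spot whose true precision and recall are at most $\varepsilon$. Its histograms agree for every choice of seeds from the support, after $t$ or more iterations.*
2. *If $k\ge8^{d(t+1)}$, there is no blind spot among distributions with finite mean.*

We prove this in Section A.3. For each fixed $t\ge1$, the required number of clusters is $2^{\Theta(d)}$, compared with $d+1$ for $t=0$. Taking $t=k$ in part 1 shows that k-means run to convergence has blind spots for every $k$, even on the line. If the iterations are instead run on $n$ samples, the probability that they expose the pair in part 1 decays exponentially in $n$.

### 4.2 Consequences for existing metrics

The experiments in [1] use $k=20$ and Inception features with $d=2048$. By Theorem 1, this choice admits blind spots, but none with fewer than $2^{20}$ modes. Excluding all of them takes exactly $2049$ clusters. After one exact Lloyd iteration, the construction in Section A.3 defeats $10^{24}$ clusters.

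Reporting the Fréchet Inception Distance alongside the curve does not remove the problem. The pair in Theorem 1 has equal moments of all orders below $k$, so its Fréchet distance is zero for $k\ge3$.

Theorem 1 also applies to any other statistic that vanishes exactly when the histograms agree almost surely. One example is $\mathbb E\sum_V\sigma(V)^2$, the squared maximum mean discrepancy of the Voronoi isolation kernel with centers drawn from $M$. It separates all pairs on $\mathbb R^d$ if and only if $k\ge d+1$.

Our examples use coordinates of very different scales. For random seeding this can be avoided by raising the dimension. Give each mode its own additional coordinate, of a large common length. All squared distances between distinct modes then grow by the same constant, so no cell changes. The distance between the supports of $P$ and $Q$ becomes almost the diameter of their union.

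## 5 Conclusion

Averaging over random clusterings preserves the basic guarantee of precision and recall exactly when there are more clusters than dimensions. For finitely many modes, logarithmically many clusters suffice, but the resulting signal can be very weak. Optimizing the clusters removes the variety of partitions on which the guarantee rests.

These are worst-case results, and we make no claim about how often trained models come close to a blind spot. Our positive results assume independent seeds and do not cover k-means++. The constant in the exponent of Theorem 2 and the exact dependence on $t$ in Theorem 3 remain open.

## A Proofs

The proofs share four lemmas. For sets $H_1,\dots,H_m$ and $S\subseteq[m]$, we write $H_S=\bigcap_{i\in S}H_i$, where $H_\emptyset$ is the whole space.

**Lemma 1.** *Let $H_1,\dots,H_m$ be open or closed halfspaces in $\mathbb R^d$ with a common point. There are integers $a_S$ with $\sum_S|a_S|\le(m+d+2)^d$ such that*
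$$\mathbf 1_{H_{[m]}}=\sum_{|S|\le d}a_S\mathbf 1_{H_S}.$$

*Proof.* Let $Z$ contain one point for each pattern of membership in $H_1,\dots,H_m$ that occurs. It suffices to prove the identity on the finite set $Z$.

Shift the halfspaces slightly so that their boundaries avoid $Z$ and no membership in $Z$ changes. We may then take them to be closed. Add $d+1$ halfspaces whose intersection is a simplex containing $Z$ in its interior. A small generic perturbation preserves these properties and ensures that no $d+1$ boundaries meet. The intersection $K$ of all the halfspaces is a bounded polytope, and it has a point of $Z$ in its interior.

The Brianchon–Gram identity [13] states that a $d$-dimensional polytope satisfies
$$\mathbf 1_K=\sum_F(-1)^{\dim F}\mathbf 1_{T_F}.$$
Here $F$ ranges over the nonempty faces, including $K$, and $T_F$ is the intersection of the halfspaces of the facets containing $F$. In our case each face lies in at most $d$ facets and is determined by them, so there are at most $(m+d+2)^d$ terms. On $Z$, the added halfspaces can be omitted from every term. ∎

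**Lemma 2.** *Let $g$ be a signed measure on a finite nonempty set $C$, let $H_1,\dots,H_m\subseteq C$ with $m\ge1$, and let $D=\lfloor\log_2|C|\rfloor$. There is an $S$ with $|S|\le D$ and*
$$|g(H_S)|\ge\frac{|g(H_{[m]})|}{2(8m)^D}.$$

*Proof.* Assume $g(H_{[m]})\ne0$. Merge points that have the same pattern of membership, and write $\|g\|_A=\sum_{z\in A}|g(z)|$. Then $\|g\|_C\ge|g(H_{[m]})|$.

Start with $A=C$. For each $i$, let $A_i$ be one of $A\cap H_i$ and $A\setminus H_i$ with at most $|A|/2$ points. If $\|g\|_{A_i}\ge\|g\|_A/(4m)$ for some $i$, replace $A$ by $A_i$ and repeat. The set $A$ stays nonempty, so this stops after $j\le D$ replacements.

At that time, the sets $A_i$ together carry less than a quarter of $\|g\|_A$. At most one point of $A$ lies outside all of them, because its pattern is determined. Hence
$$|g(A)|\ge\frac{\|g\|_A}2\ge\frac{\|g\|_C}{2(4m)^j}.$$
The indicator of $A$ is a product of $j$ factors of the form $\mathbf 1_{H_i}$ or $1-\mathbf 1_{H_i}$. It expands into at most $2^j$ terms $\pm\mathbf 1_{H_S}$ with $|S|\le j$, and one of them gives the claim. ∎

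**Lemma 3.** *If $P\ne Q$, there are $x\in\operatorname{supp}M$ and $r>0$ such that $\sigma(U)\ne0$ for every Borel set $U$ with*
$$B(x,r/20)\subseteq U\quad\text{and}\quad U\cap\operatorname{supp}M\subseteq B(x,r).\tag{2}$$

*Proof.* Let $f=d\sigma/dM$. We use the differentiation theorems for Radon measures [21, Sections 1.6–1.7]. For $M$-almost every $x$, as $r\to0$, the $M$-average of $|f-f(x)|$ over $B(x,r)$ tends to zero and $r^d/M(B(x,r))$ has a finite limit. Fix such an $x\in\operatorname{supp}M$ with $f(x)\ne0$.

There are arbitrarily small $r$ with $M(B(x,r))\le20^{d+1}M(B(x,r/20))$. Otherwise $r^d/M(B(x,r))$ would diverge along a geometric sequence. For a sufficiently small such $r$ and any $U$ satisfying (2),
$$|\sigma(U)-f(x)M(U)|\le\int_{B(x,r)}|f-f(x)|\,dM<|f(x)|\,M(B(x,r/20))\le|f(x)|\,M(U).$$
Thus $\sigma(U)\neq0$. ∎

**Lemma 4.** *Let $A_1,\dots,A_\ell\subset\mathbb R$ and $\Gamma\subset\mathbb R^\ell$ be finite. Suppose that $(c_j+c_j')/2\notin A_j$ whenever $c,c'\in\Gamma$ and $c_j\ne c_j'$. Give $\mathbb R^\ell$ the Euclidean norm $\|z\|^2=\sum_j\rho^jz_j^2$ with $\rho>0$ sufficiently small. Then for all $Y\subseteq\Gamma$ and $c\in Y$,*
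$$V(c,Y)\cap(A_1\times\dots\times A_\ell)=I_1\times\dots\times I_\ell,$$
*where $I_j$ is the intersection of $A_j$ with an interval. Moreover, $I_j=A_j$ unless some center in $Y$ first differs from $c$ in coordinate $j$.*

*Proof.* If $c'$ first differs from $c$ in coordinate $j$ and $z$ is a grid point, then
$$\|z-c'\|^2-\|z-c\|^2=\rho^j(c_j-c_j')(2z_j-c_j-c_j')+O(\rho^{j+1}).$$
The leading coefficient is nonzero, and there are finitely many triples $(z,c,c')$. For small $\rho$, membership of a grid point $z$ in $H(c,c')$ is therefore a threshold condition on $z_j$ alone. Intersecting over $c'$ gives the claim. ∎

After rescaling the coordinates, this norm is the standard one. We may thus regard the grid as a subset of $\mathbb R^d$ for any $d\ge\ell$.

### A.1 Proof of Theorem 1

*Sufficiency.* Let $k\ge d+1$ and suppose that $(P,Q)$ is a blind spot. Take $x$ and $r$ from Lemma 3 and let $F=\operatorname{supp}M\setminus B(x,r)$. This set is nonempty, since otherwise $U=\mathbb R^d$ would satisfy (2) although $\sigma(\mathbb R^d)=0$. It is relatively open in the support, so $M(F)>0$. Let $M_F$ be $M$ conditioned on $F$.

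With positive probability, $X_1,X_{k+1},\dots,X_n\in B(x,r/4)$ and $X_2,\dots,X_k\in F$. By (S) and Fubini's theorem, there is a fixed $c\in B(x,r/4)$ such that
$$\sigma\big(H(c,y_1)\cap\dots\cap H(c,y_{k-1})\big)=0\tag{3}$$
for $M_F^{k-1}$-almost every $(y_1,\dots,y_{k-1})$.

We next pass to fewer halfspaces. For $W\sim M_F$, regard $\mathbf 1_{H(c,W)}$ as a random element of the separable space $L^1(M)$, and let $\mathcal H$ be the support of its law. The map
$$(h_1,\dots,h_{k-1})\mapsto\int h_1\cdots h_{k-1}\,d\sigma$$
is continuous on $[0,1]$-valued functions, because $|\sigma|\le2M$. By (3), it vanishes on all of $\mathcal H^{k-1}$. Repeating an argument shows that every nonempty product of at most $k-1$ indicators from $\mathcal H$ has integral zero. So does the empty product.

Now draw an infinite i.i.d. sequence $W_1,W_2,\dots$ from $M_F$. Almost surely it is dense in $F$ and all the indicators $\mathbf 1_{H(c,W_i)}$ belong to $\mathcal H$. Fix such a sequence. The halfspaces all contain $c$, and $d\le k-1$, so Lemma 1 gives $\sigma\big(\bigcap_{i\le m}H(c,W_i)\big)=0$ for every $m$. Hence $U=\bigcap_iH(c,W_i)$ has $\sigma(U)=0$.

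Each point of $F$ is closer to some $W_i$ than to $c$, so $U\cap F=\emptyset$. Each point of $B(x,r/20)$ is within $0.3r$ of $c$ and at least $0.95r$ from every $W_i$, so it lies in $U$. Thus $U$ satisfies (2), contradicting Lemma 3.

*Necessity.* Let $k\le d$. Apply Lemma 4 with $\ell=k$ and $A_j=\{-1,1\}$, and let $\Gamma$ consist of all averages of at most $n_0$ grid points. The hypothesis holds because the midpoint of two distinct numbers in $[-1,1]$ is not $\pm1$. Let $P$ be uniform on the corners with $\prod_jz_j=1$, and $Q$ on the remaining corners.

By (A), all centers lie in $\Gamma$. Each center has at most $k-1$ competitors, so its cell has $I_j=\{-1,1\}$ for some $j$. Flipping coordinate $j$ permutes the corners in the cell and exchanges $P$ with $Q$. The cell therefore has the same mass under both distributions. The same flip shows that $P$ and $Q$ agree on every monomial of degree below $k$.

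*Minimality.* Suppose that $P\ne Q$ and $C=\operatorname{supp}M$ has fewer than $2^k$ points. Choose $x$ with $\sigma(x)\ne0$. Within $C$, the sets $H(x,y)$ for $y\in C\setminus\{x\}$ intersect in $\{x\}$. Lemma 2 gives a set $S\subseteq C\setminus\{x\}$ of at most $k-1$ points with $\sigma\big(\bigcap_{y\in S}H(x,y)\big)\ne0$. The set $S$ is nonempty because $\sigma(C)=0$.

With positive probability, $X_2,\dots,X_k$ list the points of $S$, possibly with repetitions, and all other sample points equal $x$. By (S) with arbitrarily small $\eta$, the set of centers is then $S\cup\{x\}$. Hence $\hat\delta>0$. ∎

### A.2 Proof of Theorem 2

Let $Z$ be the support of $M$ and $Y=\{X_1,\dots,X_k\}$. Then
$$\hat\delta=\tfrac12\sum_{x\in Z}\mathbb E\big[\mathbf 1\{x\in Y\}\,|\sigma(V(x,Y))|\big].\tag{4}$$

*Part 1.* We use some of the seeds to make the cells small, and the others to expose an imbalance within a small cell. Put
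$$s=16L^2/\delta,\qquad D_0=\min(d,\lfloor\log_2N\rfloor),\qquad D=\min(D_0,\lfloor\log_2s\rfloor).$$
Then $s\ge16$, $1\le D\le s-1$, and $k\ge D_0+1$ by (1). Let $b=\lfloor k/2\rfloor$ if $k\ge2D_0+2$, and $b=0$ otherwise. In both cases $k-b\ge\max(D+1,k/2)$. Define
$$C_x=Z\cap\bigcap_{i\le b}H(x,X_i),$$
and call $x$ *good* if $|C_x|\le s$. We claim that
$$\mathbb E\sum_{x\text{ good}}|\sigma(x)|\ge\delta.\tag{5}$$

Recall that $\sum_x|\sigma(x)|=2\delta$. If $b=0$, then $k\le2\log_2N+1\le4\sqrt N$. This gives $N\le16L^2\le s$, so all points are good.

Otherwise, let each $z\in Z$ rank the points of $Z$ by distance, using our rule for ties. The number of $x$ with $z\in C_x$ is the smallest rank among $X_1,\dots,X_b$. Its expectation is
$$\sum_{i=1}^N(i/N)^b\le1+\frac N{b+1}\le3L.$$
Thus $\mathbb E\sum_x|C_x|\le3LN$, and on average at most $3LN/s$ points are not good. Since $|\sigma(x)|\le2/N$, their expected contribution is at most $6L/s\le\delta$. This proves (5).

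Let $m=\max(D+1,\lfloor N/(2s)\rfloor)$, so that $N/(4s)\le m\le k-b$. Call the last $m$ seeds *free*. Condition on all other seeds and fix a good point $x$.

Fix a set $J$ of $D+1$ free indices. The free seeds outside $J$ all avoid $C_x$ with probability at least $1/2$: either there are none, or $m|C_x|/N\le1/2$. Condition on any such values, and let $g$ be the restriction of $\sigma$ to $\bigcap_{i\notin J}H(x,X_i)$. This measure is supported in $C_x$ and has $g(x)=\sigma(x)$.

Within $C_x$, the halfspaces $H(x,y)$ for $y\in C_x\setminus\{x\}$ intersect in $\{x\}$. Consequently there is a set $S\subseteq C_x\setminus\{x\}$ with $|S|\le D$ and
$$\Big|g\Big(\bigcap_{y\in S}H(x,y)\Big)\Big|\ge\frac{|\sigma(x)|}{2(8s)^D}.\tag{6}$$
Indeed, if $C_x=\{x\}$ we take $S=\emptyset$. If $D=d$, we use Lemma 1, whose coefficients have absolute sum at most $(2s)^d$. If $D<d$, then $\lfloor\log_2|C_x|\rfloor\le D$ and we use Lemma 2.

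With probability $N^{-(D+1)}$, the seeds in $J$ list $S$ in a fixed order, followed by at least one copy of $x$. In that case $x\in Y$, and $|\sigma(V(x,Y))|$ equals the left side of (6).

The events just described are disjoint for different $J$, because $J$ is exactly the set of free indices whose seeds land in $C_x$. Their total probability is at least
$$\frac12\binom m{D+1}N^{-(D+1)}\ge\frac12\big(4s(D+1)\big)^{-(D+1)}\ge\frac12s^{-3(D+1)}.$$
Combining this with (4), (5), (6) and $8s\le s^2$ gives
$$\hat\delta\ge\frac\delta8\,s^{-5D-3}\ge s^{-9D}.$$
The claim follows from $s\le(4L/\delta)^2$ and $D\le2\min(d,\log_2(4L/\delta))$.

*Part 2.* The number $N_1=N/2^{\ell-1}$ is an even integer. Let $A_1=\{2^1,\dots,2^{N_1}\}$ with signs $\chi_1(2^i)=(-1)^i$. For $2\le j\le\ell$, let $A_j=\{-1,1\}$ with $\chi_j(a)=a$. None of these sets contains the midpoint of two distinct elements, so Lemma 4 applies with $\Gamma=Z=\prod_jA_j$. Let $P$ and $Q$ be uniform on the points where $\prod_j\chi_j(z_j)$ is $1$ and $-1$, respectively.

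For the cell of a seed $x$, Lemma 4 gives
$$\sigma(V(x,Y))=\frac2N\prod_{j=1}^\ell\sum_{a\in I_j}\chi_j(a).$$
Each factor has absolute value at most one, since the signs alternate. For $j\ge2$, the factor vanishes unless $Y$ meets the set of the $2^{\ell-j}$ points that first differ from $x$ in coordinate $j$.

These sets and $\{x\}$ are pairwise disjoint. By a union bound over the indices of the seeds, $Y$ meets all of them with probability at most
$$\frac kN\prod_{j=2}^\ell\frac{k\,2^{\ell-j}}N=L^{-\ell}\,2^{(\ell-1)(\ell-2)/2}.$$
Substituting into (4) proves the first inequality. The second follows from $2^\ell\le L$. ∎

### A.3 Proof of Theorem 3

*Part 1.* Call a finite rooted tree $T\subset\mathbb R^d$ with root $0$ *admissible* if the parent of every non-root node is its unique nearest neighbor in $T$. We construct large admissible trees of depth at most $t$, and then show that each gives a blind spot for all $k\le|T|$.

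**Constructing the tree.** A straight path with $t$ edges of increasing length is admissible and has $t+1$ nodes. This gives the first term of the maximum and covers $d=1$.

For $d\ge2$, let $q=\max(d,\lfloor e^{d/36}\rfloor)\ge e^{d/40}$. There are unit vectors $u_1,\dots,u_q$ with $|\langle u_i,u_j\rangle|\le1/3$ for $i\ne j$. Indeed, we can take either an orthonormal basis or normalized random sign vectors. In the second case each pair fails with probability at most $2e^{-d/18}$ by Hoeffding's inequality, and a union bound applies.

Let $T_0=\{0\}$. To form $T_h$, put $R=8^{h-1}$. For each $i$, attach the path $u_i,2u_i,\dots,Ru_i$ to the root, and attach a translate of $T_{h-1}$ rooted at $Ru_i$. The tree $T_h$ has unit edges, $q^h$ leaves and depth $(8^h-1)/7$. Every node in its $i$-th branch has the form $pu_i+w$ with $p\ge1$ and $\|w\|\le(p-1)/7$.

If unit vectors satisfy $\langle u,u'\rangle\le1/3$, then $\|pu-p'u'\|\ge(p+p')/\sqrt3$. Two points of the above form with such directions are therefore at distance at least
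$$\frac{p+p'}{\sqrt3}-\frac{p+p'-2}7\ge\frac2{\sqrt3}.\tag{7}$$

We claim that all non-adjacent nodes are at least this far apart. For nodes in different branches, this is (7). For nodes on one straight path it is clear, and within a translate of $T_{h-1}$ it holds by induction. It remains to compare a node $pu_i$, $0\le p<R$, with a non-root node of the translate at $Ru_i$. Here (7) applies with $Ru_i$ as the origin, since $\langle-u_i,u_j\rangle\le1/3$ for every $j$.

Now stretch each edge entering depth $j$ to length $1+j\gamma$. For small $\gamma>0$, the resulting tree is admissible. Choose the largest $h$ for which the depth is at most $t$. Then $t+1\le1+8+\dots+8^h\le9^h$, and so
$$|T_h|\ge e^{dh/40}\ge(t+1)^{d/90}.$$

**Constructing the distributions.** Let $T$ be one of these trees. Choose $\eta>0$ smaller than a tenth of every distance between nodes. We also take it smaller than a tenth of every gap between the distances from a non-root node to its nearest and second nearest neighbors.

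Let $\nu$ be a distribution on the non-root nodes with distinct positive weights that increase with depth. Let the weights grow so quickly that the mean of any nonempty set of these nodes is less than $\eta$ from its heaviest node. For distinct $a,b\in B(0,\eta)$, set
$$P=(1-\varepsilon)\delta_a+\varepsilon\nu,\qquad Q=(1-\varepsilon)\delta_b+\varepsilon\nu,$$
where $\delta_a$ and $\delta_b$ are point masses. The true precision and recall are at most $\varepsilon$. We can also arrange the following property.

> **(G)** If $A$ and $A'$ are disjoint nonempty subsets of the support and $\{A,A'\}\ne\{\{a\},\{b\}\}$, then $a$ and $b$ are both strictly closer to the same one of their two $M$-means.

To see this, first place $a$ and $b$ at $0$ while keeping them as separate labeled points. One of $A,A'$ contains a non-root node. Equality of the norms of the two means is then a nontrivial polynomial condition on the position of that node. A small generic perturbation of the non-root nodes avoids these finitely many conditions and preserves the earlier strict inequalities. Property (G) follows for all $a,b$ sufficiently close to $0$.

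**Following the iterations.** Let $\Pi_i$ be the partition of the support after $i$ iterations. Suppose that $a$ and $b$ lie in different cells of $\Pi_\tau$ for some $\tau\ge t$. By (G), both $\{a\}$ and $\{b\}$ are cells of $\Pi_{\tau-1}$. Repeating the argument, they are cells of each of $\Pi_0,\dots,\Pi_{\tau-1}$. In particular, $a$ and $b$ are seeds.

Call a non-root node a *leader at time $0$* if it is a seed. Call it a *leader at time $i\ge1$* if it is the heaviest point of its cell in $\Pi_{i-1}$. At each time $i\le\tau$, the centers are $a$, $b$, and one point within $\eta$ of each leader.

Suppose that a non-root node $w$ is not a leader at a time $i\le\tau-1$. Its parent cannot be the root, since $w$ would then join the cell of $a$ or $b$ in $\Pi_i$. If its parent $v$ is a leader at time $i$, then $v$ and $w$ both join the center near $v$. As $w$ is heavier, $v$ is then not a leader at time $i+1$.

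By induction on $j\ge1$, every node of depth $j$ is therefore a leader at all times $0,\dots,\tau-j$. Since $T$ has depth at most $\tau$, every non-root node is a seed. Counting $a$ and $b$ gives $k\ge|T|+1$.

For $k\le|T|$, the points $a$ and $b$ thus share a cell at every time $\tau\ge t$, and the histograms agree. The argument uses only finitely many strict inequalities involving the weights. It therefore also applies to the empirical weights of $n$ samples, except on an event whose probability decays exponentially in $n$.

*Part 2.* The unit sphere has a $1/3$-net of at most $7^d$ points. It yields a cover of $\mathbb R^d$ by at most $7^d$ closed cones such that any two unit vectors in one cone have inner product at least $3/4$.

Given $x\in\operatorname{supp}M$ and $r>0$, translate these cones to $x$. In each cone, consider the support points at distance at least $r$ from $x$. If there are any, choose a nearest one and call it a *guard* of $(x,r)$.

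Let $z$ be a support point with $R=\|z-x\|\ge r$. Let $y$ be the guard in its cone, and put $R'=\|y-x\|\in[r,R]$. Then
$$\|z-y\|^2\le R^2+R'^2-\tfrac32RR'\le(R-R'/4)^2,$$
and hence
$$\|z-y\|\le\|z-x\|-r/4.\tag{8}$$

Suppose that there is a center within $r/100$ of $x$ and within $r/100$ of each guard. Let $U$ be the union of the cells whose centers lie in $B(x,r/5)$. By (8), $U$ contains no support point at distance $r$ or more from $x$. The center nearest to any point of $B(x,r/20)$ lies within $0.11r$ of $x$, so that point belongs to $U$. Thus $U$ satisfies (2), wherever the other centers are.

We now prove the following statement by induction on $i$.

> For every $x\in\operatorname{supp}M$ and $r>0$, there are at most $8^{di}$ balls of positive mass such that, whenever each contains a seed, some center lies in $B(x,r)$ after $i$ iterations.

For $i=0$, take the ball $B(x,r)$. For the inductive step, apply the statement for $i$ with radius $r/100$ to $x$ and to each guard of $(x,r)$. This uses at most $(7^d+1)8^{di}\le8^{d(i+1)}$ balls. If each contains a seed, then at time $i$ some union of cells satisfies (2). One of these cells has positive mass, and its mean lies in $B(x,r)$. That mean is a center at time $i+1$, which completes the induction.

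Finally, let $P\ne Q$ and take $(x,r)$ from Lemma 3. Apply the statement for $i=t$ with radius $r/100$ to $x$ and its guards. Since $k\ge8^{d(t+1)}$, all the required balls contain seeds with positive probability. On this event, some union of cells at time $t$ satisfies (2), so one of these cells has $\sigma(V)\ne0$. Hence $\hat\delta>0$. ∎
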